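\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\xd}{\mathbf{x}^{\diamond}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

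\begin{document}

\title{Robust Sparse Phase Retrieval under Deterministic Designs:\\
Oracle Rates, Fixed Points and Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Optimal error bounds for noisy sparse phase retrieval (PR) are known for sub-Gaussian random sampling vectors. For fixed sampling vectors, Fan, Yan, Xiu and Liu analyzed the Huber loss with $\ell_{1/2}$ regularization and obtained at best the rate $\sqrt{p\log n/n}$, for real signals of dimension $p\ll n$. They conjectured the rate $\sqrt{s\log(p/s)/n}$ for $s$-sparse signals. We prove this rate for every global minimizer, for real and complex signals and for any $p$. The sampling vectors are deterministic, and only need to be stable on $O(s)$-sparse vectors and suitably normalized. A lower bound shows that the rate is optimal design by design. When the nonzero entries are not too small, the same estimator attains the faster oracle rate $\sqrt{s/n}$. The main tool is a growth inequality for the Huber loss which, under sub-exponential noise, holds for every design and loses no factor $\log n$. We also extend the bounds to fixed points in a sublevel set. Finally, we show that half thresholding converges linearly for almost every design, without a spectral condition at the limit.
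\end{abstract}

\section{Introduction}

Detectors in optics and crystallography record the intensity of a wave but not its phase, and phase retrieval (PR) is the problem of reconstructing a signal from such data. In the model studied here, one observes
\begin{equation}\label{pr}
b_i=|\langle\ba_i,\xd\rangle|^2+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The vectors $\ba_i\in\HH^p$, with $\HH=\R$ or $\mathbb C$, are known and form the design. The $\varepsilon_i$ are real random errors, and the unknown signal $\xd\in\HH^p$ has $s\ge1$ nonzero entries.

\subsection{Literature Survey}

Statistical results for \eqref{pr} fall into two groups. In the first group the design is random. Eldar and Mendelson \cite{EM} introduced an $\ell_1$ stability condition and verified it for sub-Gaussian designs. Rates that are minimax up to logarithms were obtained in \cite{LM15,CLM}. The strongest result we know is that of Huang, Li and Needell \cite{HLN}. Their sparse adaptive Huber estimator attains the rate $\sqrt{s\log(ep/s)/n}$ when the design has i.i.d.\ sub-Gaussian entries and the noise has a finite moment of order larger than one. For real signals without sparsity and sub-Gaussian designs, Li, Ruan and Zhang \cite{LRZ} need no noise moments, and bound the error of stationary points near the signal by $\sqrt{p\log n/n}$. These analyses rely on the distribution of the design.

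In the second group the design is fixed and only the noise is random. Under an isometry-type assumption, least squares has error $\sqrt{p\log n/n}$ \cite{FSYZ}. Penalties such as SCAD and MCP are studied for quadratic measurements in \cite{FYZW}. The work closest to ours is that of Fan, Yan, Xiu and Liu \cite{FYXL}, who proposed the estimator
\begin{equation}\label{obj}
\hat\x\in\arg\min_{\x\in\HH^p}F(\x),\qquad
F(\x)=f(\x)+\lambda\sum_{j=1}^p|x_j|^{1/2},\qquad
f(\x)=\frac1n\sum_{i=1}^nh_\alpha(|\langle\ba_i,\x\rangle|^2-b_i).
\end{equation}
Here $\alpha,\lambda>0$, and $h_\alpha(u)$ equals $u^2/2$ for $|u|\le\alpha$ and $\alpha|u|-\alpha^2/2$ otherwise. Their consistency theorem \cite[Theorem 3.2]{FYXL} treats real signals, symmetric sub-exponential noise and $p\log n/n\to0$. It assumes stability, a second lower bound on the design over the inliers, and a lower bound on the nonzero entries of $\xd$. The resulting rate is never better than $\sqrt{p\log n/n}$. Their Remark 3 conjectures that, under additional conditions, a local minimizer attains $\sqrt{s\log(p/s)/n}$ when $p>n$. Their Section 7 asks for a nonasymptotic bound of this order in both the real and the complex case.

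In linear regression, the oracle behavior of concave penalties is well understood \cite{HHM,ZZ}, and the Huber loss has been analyzed on fixed designs that are well spread \cite{DNS}. The additional difficulty in \eqref{pr} is that stability is a one-sided condition. It does not bound the fourth moments of the design from above, and it allows a few rows to carry much of the signal. General covering bounds for algebraic sets \cite{ZK,BP} need no such moments, but they are Euclidean and contain logarithms of the dimension.

On the algorithmic side, \cite[Theorem 5.6]{FYXL} gives a linear rate for a majorization-minimization (MM) method if a spectral inequality holds at the unknown limit. Whether that limit is a good estimate is left open there.

\subsection{Our Contributions}

We keep the estimator \eqref{obj} and ask three questions. (i) Which rate does stability guarantee when $p>n$? (ii) Do the fixed points of half thresholding share this rate? (iii) Can the spectral condition for linear convergence be dropped? Our answers are the following.

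\begin{enumerate}
\item \textit{(Statistical Guarantee)} On a deterministic design that is stable with constant $\mu$ on $O(s)$-sparse vectors, every global minimizer has error at most a constant times
\[
\frac{\alpha}{\mu\|\xd\|}\sqrt{\frac sn}
\]
plus an explicit bias, see Theorem \ref{main}. This is our main result. For normalized designs it gives the conjectured rate with no condition on the smallest nonzero entry. Under a weak condition of that kind it gives the rate $\sqrt{s/n}$, which is faster than both the conjectured rate and that of \cite{HLN}, see Corollary \ref{rates}.
\item \textit{(Optimality Theory)} Under an upper sparse eigenvalue bound and a constant lower bound on the signal-to-noise ratio, the same rates hold for all fixed points in a sublevel set of $F$, see Theorem \ref{fixed}.
\item \textit{(Convergent Algorithm)} A cyclic MM method started in that set reaches such fixed points. For almost every design, both this method and that of \cite{FYXL} converge linearly from every initial point, see Theorems \ref{sub} and \ref{linear}.
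\end{enumerate}

\subsection{Outline}

Section \ref{s2} fixes notation and collects basic facts. Section \ref{s3} proves the main theorem and a matching lower bound. Sections \ref{s4} and \ref{s5} treat fixed points and algorithms, and Section \ref{s6} lists what remains open. The appendix proves the growth inequality and checks our conditions for Gaussian designs.

\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $\langle\ba,\x\rangle=\ba^{\mathrm H}\x$, and $\A$ is the matrix with rows $\ba_i^{\mathrm H}$. The $j$th entry of $\ba_i$ is $a_{ij}$, and $\be_j$ is the $j$th basis vector. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. Put
\[
S=\supp(\xd),\qquad \ell=\log(ep/s)\ge1,\qquad |\xd|_{\min}=\min_{j\in S}|x_j^\diamond|.
\]
For $\x\in\HH^p$ define
\begin{gather*}
\Delta_i(\x)=|\langle\ba_i,\x\rangle|^2-|\langle\ba_i,\xd\rangle|^2,\qquad
H(\x)=\frac1n\sum_{i=1}^nh_\alpha(\Delta_i(\x)),\\
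d(\x)=\min_{\omega\in\HH,\,|\omega|=1}\|\omega\x-\xd\|,\qquad
P(\x)=\sum_{j\notin S}|x_j|^{1/2},\qquad m(\x)=s+\ell\|\x_{S^c}\|_0 .
\end{gather*}
These quantities, like $F$, do not change under a global phase. We call $\x$ aligned if $d(\x)=\|\x-\xd\|$.

\subsection{Smoothness of the Loss}

We view $\HH^p$ as a real Euclidean space with inner product $\re\langle\cdot,\cdot\rangle$. In both the real and the complex case,
\[
\nabla f(\x)=\frac2n\sum_{i=1}^nh_\alpha'(|\langle\ba_i,\x\rangle|^2-b_i)\langle\ba_i,\x\rangle\ba_i .
\]
With $b^+=\max\{b,0\}$, define the computable number
\[
L_0=\max_{1\le j\le p}\frac1n\sum_{i=1}^n(4b_i^++6\alpha)|a_{ij}|^2 .
\]
We assume $\A\ne\mathbf0$ throughout, so $L_0>0$.

\begin{lemma}\label{smooth}
The gradient $\nabla f$ is Lipschitz on $\HH^p$. For all $\x$, $j$ and $\zeta\in\HH$,
\[
f(\x+\zeta\be_j)\le f(\x)+\re(\overline{\nabla_jf(\x)}\,\zeta)+\tfrac12L_0|\zeta|^2 .
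\]
\end{lemma}

\begin{proof}
The function $y\mapsto h_\alpha(|y|^2-b)$ on $\HH$ is continuously differentiable. Off the sets $|y|^2=b\pm\alpha$, which meet a line in finitely many points, its second derivative in direction $\zeta$ is $2h_\alpha'|\zeta|^2+4h_\alpha''(\re\bar y\zeta)^2$. We have $|h'_\alpha|\le\alpha$, and $h_\alpha''\in\{0,1\}$ vanishes unless $|y|^2\le b+\alpha$. So the gradient of this function is Lipschitz with constant $4b^++6\alpha$. Summing over $i$ gives both claims.
\end{proof}

\subsection{Half Thresholding}

For $L>0$ and $y\in\HH$, let
\[
\mathcal H_L(y)=\arg\min_{v\in\HH}\big\{\tfrac L2|v-y|^2+\lambda|v|^{1/2}\big\},\qquad\theta=(\lambda/L)^{2/3}.
\]
We call $\x$ an $L$-fixed point if
\begin{equation}\label{fp}
x_j\in\mathcal H_L\big(x_j-\nabla_jf(\x)/L\big),\qquad 1\le j\le p .
\end{equation}
This is the inclusion of \cite[Theorem 4.4]{FYXL} with step $1/L$, and it is invariant under a global phase. The gap at zero in the next lemma is well known \cite{CXY,XCXZ}.

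\begin{lemma}\label{half}
If $v\in\mathcal H_L(y)$, then either $v=0$ and $|y|\le3\theta/2$, or $|v|\ge\theta$ and $L(y-v)=\frac\lambda2v|v|^{-3/2}$. Hence an $L$-fixed point satisfies, for each $j$,
\begin{equation}\label{fpc}
|\nabla_jf(\x)|\le\tfrac32L\theta,\qquad
x_j\ne0\ \Longrightarrow\ |x_j|\ge\theta\ \text{ and }\ \nabla_jf(\x)=-\tfrac\lambda2x_j|x_j|^{-3/2}.
\end{equation}
Global minimizers of $F$ exist, and they are $L$-fixed points for every $L\ge L_0$.
\end{lemma}

\begin{proof}
If $v\ne0$, the equation expresses stationarity. Comparison with $0$ then gives $\frac L2|v|^2+\frac\lambda2|v|^{1/2}\ge\lambda|v|^{1/2}$, that is, $|v|\ge\theta$. If $v=0\ne y$, comparison with $\theta y/|y|$ gives $|y|\le3\theta/2$. This proves \eqref{fpc}.

A minimizer $\hat\x$ exists because $F$ is continuous and coercive. Up to an additive constant, the function minimized in \eqref{fp} majorizes $F$ along the $j$th coordinate, by Lemma \ref{smooth}, and touches it at $\hat x_j$. It is therefore minimized at $\hat x_j$.
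\end{proof}

\subsection{Sign Patterns}

\begin{lemma}\label{warren}(Warren \cite[Theorem 3]{W})
Let $M\ge D$. Any $M$ real polynomials of degree at most two in $D$ variables realize at most $(8eM/D)^D$ sign vectors in $\{-1,1\}^M$.
\end{lemma}

\section{Statistical Guarantee}\label{s3}

In this section the design and the signal are fixed. For $k\ge1$ and $\mu>0$, we say that the design is $(k,\mu)$-stable at $\xd$ if
\begin{equation}\label{stable}
\frac1n\|\Delta(\x)\|_1\ge\mu\max\{\|\x\|,\|\xd\|\}\,d(\x)\qquad\text{whenever }\|\x\|_0\le k .
\end{equation}
Values $k>p$ are allowed. The stability condition of \cite{EM}, as used in \cite{FYXL}, has $\mu\|\x-\xd\|\|\x+\xd\|$ on the right for all real $\x$ and $\xd$. It implies \eqref{stable} for every $k$. We put
\[
\nu=\mu\|\xd\|,\qquad
\Lambda=\max\Big\{\max_j\|\A\be_j\|_n^2,\ \|\A\xd\|_n^2/\|\xd\|^2\Big\}.
\]
The choice $\x=\mathbf0$ in \eqref{stable} shows that $\mu\le\Lambda$.

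In Sections \ref{s3} and \ref{s4}, the errors are independent and satisfy, for some $\beta>0$,
\begin{equation}\label{noise}
\E h_\alpha'(\varepsilon_i)=0,\qquad\PP(|\varepsilon_i|\le\alpha/2)\ge\beta .
\end{equation}
The first condition holds for symmetric errors. We also assume one of the following alternatives, with a constant $K\ge1$.
\begin{itemize}
\item[(T1)] $\E\exp(|\varepsilon_i|/(K\alpha))\le2$ for all $i$.
\item[(T2)] $\E|\varepsilon_i|\le K\alpha$ for all $i$, and for all $\x\in\HH^p$ and $I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{spread}
\sum_{i\in I}|\Delta_i(\x)|\le K\sqrt{\frac{|I|+m(\x)}n}\,\|\Delta(\x)\|_1 .
\end{equation}
\end{itemize}
Alternative (T1) is the sub-exponential setting of \cite{FYXL} and asks nothing of the design. Alternative (T2) allows heavy tails in exchange for a spreadness condition in the spirit of \cite{DNS}. Let $\delta_n=0$ under (T1), and $\delta_n=\PP(\sum_i|\varepsilon_i|>2K\alpha n)$ under (T2). For i.i.d.\ errors with a fixed law and fixed $\alpha$, the law of large numbers gives $\delta_n\to0$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $\beta$ and $K$.

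We need two lemmas. The first contains all the probability in the proof.

\begin{lemma}\label{growth}
There is $C_0\ge1$ such that, for each $t\ge0$, the event
\[
E_t=\Big\{f(\x)-f(\xd)\ge\frac\beta4H(\x)-\frac{C_0\alpha^2}n\big(m(\x)+t\big)\ \text{ for all }\x\in\HH^p\Big\}
\]
has probability at least $1-e^{-t}-\delta_n$. Under (T1) this holds for every design, stable or not.
\end{lemma}

The proof is in Appendix \ref{appA}. The second lemma extends stability to approximately sparse vectors. It uses Maurey's random sparsification, which \cite{O,LM17} apply in a similar way to quadratic forms.

\begin{lemma}\label{transfer}
Let $\bar s\ge s$, and let \eqref{stable} hold with $k\ge2000(\Lambda/\mu)^{2/3}\bar s$. If $P(\x)\le4\bar s^{3/4}d(\x)^{1/2}$, then $\frac1n\|\Delta(\x)\|_1\ge\nu d(\x)/4$.
\end{lemma}

\begin{proof}
Write $P=P(\x)$, $d=d(\x)$, $G=\frac1n\|\Delta(\x)\|_1$ and $M=\max\{\|\x\|,\|\xd\|\}$, so that $d\le2M$. If $P=0$, then \eqref{stable} applies directly. Otherwise put $k_0=k/8$ and $\delta=\mu/(64\Lambda)\le1/64$.

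Independently for each $j\in\supp(\x)\setminus S$, replace $x_j$ by $x_j/\pi_j$ with probability $\pi_j=\min\{1,k_0|x_j|^{1/2}/P\}$, and by $0$ otherwise. Call the result $\x+\bw$. The entries of $\bw$ are independent and centered, and on average at most $k_0$ coordinates outside $S$ are retained. Since $\pi_j<1$ forces $|x_j|<(P/k_0)^2$,
\[
\E\|\bw\|^2\le\frac P{k_0}\sum_{\pi_j<1}|x_j|^{3/2}\le\frac{P^4}{k_0^3}\le\frac{\delta^2d^2}4,
\qquad\E\|\A\bw\|_n^2\le\Lambda\E\|\bw\|^2 .
\]
By Markov's inequality, some outcome satisfies
\[
\|\x+\bw\|_0\le s+4k_0\le k,\qquad\|\bw\|\le\delta d,\qquad\|\A\bw\|_n\le\sqrt\Lambda\,\delta d .
\]
For this outcome, \eqref{stable} gives $\frac1n\|\Delta(\x+\bw)\|_1\ge\mu(1-2\delta)(1-\delta)Md\ge0.9\mu Md$. On the other hand $\|\A\x\|_n^2\le\Lambda M^2+G$, so
\[
\frac1n\|\Delta(\x+\bw)\|_1\le G+2\|\A\x\|_n\|\A\bw\|_n+\|\A\bw\|_n^2
\le2G+2\Lambda\delta Md+2\Lambda\delta^2d^2\le2G+\tfrac3{64}\mu Md .
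\]
Thus $G\ge\mu Md/4\ge\nu d/4$.
\end{proof}

The error bound is the sum of a stochastic term and the bias of the penalty. Define
\begin{equation}\label{rho}
\vartheta=\Big(\frac\lambda{\nu^2}\Big)^{2/3},\qquad
r_n=\frac\lambda{\nu^2}\Big(\sum_{j\in S}\frac1{\max\{|x_j^\diamond|,\vartheta\}}\Big)^{1/2},\qquad
\rho_n(t)=\frac\alpha\nu\sqrt{\frac{s+t}n}+r_n .
\end{equation}

\begin{theorem}\label{main}(Oracle inequality)
Let $\HH=\R$ or $\mathbb C$, let $t\ge0$, and assume \eqref{noise} and one of (T1), (T2). Suppose that the design is $(k,\mu)$-stable at $\xd$ with
\begin{equation}\label{order}
k\ge2000(\Lambda/\mu)^{2/3}(s+t/\ell).
\end{equation}
Put $C_1=(2C_0)^{3/4}$ and $c_1=\beta/(512C_0)$. The following holds on $E_t$, and hence with probability at least $1-e^{-t}-\delta_n$. For all $L\ge L_0$ and all $\lambda$, possibly depending on the data, such that
\begin{equation}\label{lam}
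\lambda\ge C_1L^{1/4}\Big(\frac{\alpha^2\ell}n\Big)^{3/4}\qquad\text{and}\qquad\nu\rho_n(t)\le c_1\alpha,
\end{equation}
every global minimizer $\hat\x$ of $F$ satisfies
\[
d(\hat\x)\le C\rho_n(t),\qquad\|\hat\x_{S^c}\|_0\le C\,\frac{n\nu^2\rho_n(t)^2}{\alpha^2\ell}.
\]
\end{theorem}

\begin{proof}
Let $\x$ be an aligned global minimizer. Write $\z=\x-\xd$, $d=\|\z\|$, $P=P(\x)$, $\rho=\rho_n(t)$ and $\bar s=s+t/\ell$. We argue in four steps.

\textit{Step 1).} We show that the penalty pays for the coordinates outside $S$. Lemma \ref{half} and \eqref{lam} give
\begin{equation}\label{pay}
P\ge\sqrt\theta\,\|\x_{S^c}\|_0,\qquad\lambda\sqrt\theta=\lambda^{4/3}L^{-1/3}\ge2C_0\alpha^2\ell/n .
\end{equation}
On $E_t$ we therefore have
\begin{equation}\label{lower}
f(\x)-f(\xd)\ge\frac\beta4H(\x)-\frac\lambda2P-\frac{C_0\alpha^2(s+t)}n .
\end{equation}
Since $F(\x)\le F(\xd)$, it follows that
\begin{equation}\label{basic}
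\frac\beta4H(\x)+\frac\lambda2P\le\frac{C_0\alpha^2(s+t)}n+\lambda\sum_{j\in S}\big(|x_j^\diamond|^{1/2}-|x_j|^{1/2}\big).
\end{equation}
From here on we use no property of $\x$ other than \eqref{pay} and \eqref{basic}.

\textit{Step 2).} We show that stability applies to $\x$. The sum in \eqref{basic} is at most $\sum_{j\in S}|z_j|^{1/2}\le s^{3/4}\sqrt d$. By \eqref{pay}, the first term on the right is at most $\lambda\bar s\sqrt\theta$. Hence
\[
P\le2\bar s\sqrt\theta+2\bar s^{3/4}\sqrt d .
\]
According as $d\le\sqrt{\bar s}\,\theta$ or not, we obtain
\begin{equation}\label{dich}
\|\x_{S^c}\|_0\le4\bar s\qquad\text{or}\qquad P\le4\bar s^{3/4}\sqrt d .
\end{equation}
Apply \eqref{stable} in the first case and Lemma \ref{transfer} in the second. Jensen's inequality then gives
\begin{equation}\label{jensen}
H(\x)\ge h_\alpha\big(\|\Delta(\x)\|_1/n\big)\ge h_\alpha(\nu d/4)\ge\frac{\nu d}{32}\min\{\nu d,4\alpha\}.
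\end{equation}

\textit{Step 3).} We bound the bias. For $j\in S$ let
\begin{equation}\label{wj}
w_j=\vartheta^{3/2}\max\{|x_j^\diamond|,\vartheta\}^{-1/2},\qquad\text{so that}\qquad r_n^2=\sum_{j\in S}w_j^2 .
\end{equation}
If $|x_j^\diamond|\ge\vartheta$, then $\lambda(|x_j^\diamond|^{1/2}-|x_j|^{1/2})\le\lambda|z_j||x_j^\diamond|^{-1/2}=\nu^2w_j|z_j|$. Otherwise the same quantity is at most $\lambda\sqrt\vartheta=\nu^2w_j^2$. The last term of \eqref{basic} is thus at most $\nu^2(r_nd+r_n^2)$, and
\begin{equation}\label{final}
\frac{\beta\nu d}{128}\min\{\nu d,4\alpha\}+\frac\lambda2P\le2C_0\nu^2\rho(\rho+d).
\end{equation}

\textit{Step 4).} If $d>\rho$, then \eqref{final} and \eqref{lam} give $\min\{\nu d,4\alpha\}\le\nu\rho/c_1\le\alpha$. Therefore
\begin{equation}\label{concl}
d\le\rho/c_1\qquad\text{and}\qquad\nu d\le\alpha .
\end{equation}
Both inequalities also hold when $d\le\rho$. Now \eqref{final} gives $\lambda P\le C\nu^2\rho^2$, and \eqref{pay} turns this into the bound on $\|\x_{S^c}\|_0$.
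\end{proof}

To read off rates, we introduce the condition number $\kappa=\max\{1,L/\nu^2\}$.

\begin{corollary}\label{rates}(Minimax and oracle rates)
In Theorem \ref{main}, take $\lambda=C_1L^{1/4}(\alpha^2\ell/n)^{3/4}$. On $E_t$, if $n\ge C(\kappa^{1/3}s\ell+t)$, then
\begin{equation}\label{minimax}
d(\hat\x)\le\frac{C\alpha}{\mu\|\xd\|}\sqrt{\frac{\kappa^{1/3}s\log(ep/s)+t}n}.
\end{equation}
If moreover $|\xd|_{\min}\ge(\alpha/\nu)\sqrt{\kappa\ell^3/n}$, then, with the same $\lambda$,
\begin{equation}\label{oracle}
d(\hat\x)\le\frac{C\alpha}{\mu\|\xd\|}\sqrt{\frac{s+t}n},\qquad\|\hat\x_{S^c}\|_0\le\frac{C(s+t)}{\log(ep/s)}.
\end{equation}
\end{corollary}

\begin{proof}
This choice gives $\vartheta\le C\kappa^{1/6}(\alpha/\nu)\sqrt{\ell/n}$. The bound $r_n^2\le s\vartheta^2$ yields \eqref{lam} and \eqref{minimax}. The bound $r_n^2\le s\vartheta^3/|\xd|_{\min}$ yields \eqref{oracle}.
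\end{proof}

When $s$ is unknown, one may replace $\ell$ by $\log(ep)$ in $\lambda$, in the two conditions of the corollary and in \eqref{minimax}.

Lower bounds for random designs are known \cite{LM15,CLM}. The same standard argument shows that \eqref{minimax} is optimal on each individual normalized design for which $\mu$ and $\kappa$ are of constant order.

\begin{proposition}\label{lb}(Lower bound)
Fix any design with $\frac1n\sum_i|a_{ij}|^4\le1$ for all $j$. Let $\varepsilon_i\sim N(0,\alpha^2)$, $2\le s\le p/4$ and $T\ge(\alpha^2s\ell/n)^{1/4}$. For every estimator $\hat\x$ there is a signal $\xd$ with $\|\xd\|_0\le s$ and $T\le\|\xd\|\le2T$ such that
\[
\PP\big(d(\hat\x)\ge c\alpha T^{-1}\sqrt{s\ell/n}\big)\ge c,
\]
where $c>0$ is absolute.
\end{proposition}

\begin{proof}
By \cite[Lemma 4.10]{M}, there are $Q\ge2$ subsets of $\{2,\dots,p\}$ of size $s-1$, with $\log Q\ge cs\ell$, whose pairwise symmetric differences have more than $(s-1)/2$ elements. Let $\delta=c'\alpha T^{-1}\sqrt{s\ell/n}\le T$, with $c'$ small.

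On each subset place a vector $\bv$ with entries $\pm\delta/\sqrt{s-1}$. For random signs, the mean of $\frac1n\sum_i|\langle\ba_i,\bv\rangle|^4$ is at most $3\delta^4$, and we fix signs that achieve this bound. The signals $T\be_1$ and $T\be_1+\bv$ have nonnegative inner products with one another. So their mutual distances modulo phase are at least $\delta/\sqrt2$.

By the Cauchy--Schwarz inequality, the Kullback--Leibler divergence of the data under $T\be_1+\bv$ from the data under $T\be_1$ is at most
\[
\frac n{2\alpha^2}\big(8\sqrt3\,T^2\delta^2+6\delta^4\big)\le10c'^2s\ell\le\frac{\log Q}{16}.
\]
Fano's inequality in the form \cite[Theorem 2.5]{T} completes the proof.
\end{proof}

\begin{remark}
We compare Theorem \ref{main} with \cite[Theorem 3.2]{FYXL}. Our bias satisfies $r_n\le\lambda\sqrt s/(\mu^2|\xd|_{\min}^{1/2}\|\xd\|^2)$, which has the form of the rate given there. That theorem, however, requires $\lambda$ to be so large that its rate is at least $t_n\asymp\sqrt{p\log n/n}$, and it requires $|\xd|_{\min}\ge2t_n^{1/6}$. We remove both requirements, along with the inlier condition and the restrictions to real signals and to $p\log n=o(n)$. That theorem also assumes unit vectors $\ba_i$ with a stability constant above $1/2$. Testing its stability condition on the basis vectors and averaging shows that this constant is at most $1/p$. It therefore matters that Theorem \ref{main} accepts every $\mu>0$ and every scaling of the design.
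\end{remark}

\begin{remark}
The numbers $\Lambda$ and $\kappa$ only express a normalization. If $|a_{ij}|\le1$, as for Fourier-type measurements, then $L_0\le4\Lambda\|\xd\|^2+6\alpha+\frac4n\sum_i|\varepsilon_i|$. With $L=L_0$, it follows that $\kappa=O_{\PP}(1)$ whenever $1/\mu$, $\Lambda$ and $\alpha/\|\xd\|^2$ are bounded. Appendix \ref{appB} gives the same conclusion for Gaussian designs with $n\ge Cs\ell$, and verifies \eqref{spread} for them. In these cases \eqref{minimax} is the bound conjectured in \cite{FYXL}. No restricted isometry is involved. For instance, append to $n$ Gaussian rows $n$ copies of the indicator vector of $S^c$, where $p\ge2s$. The largest $s$-sparse eigenvalue is then of order $s$, while $\mu$, $\Lambda$ and $\kappa$ keep their orders. The result under (T1) still applies.
\end{remark}

\begin{remark}
If $s$ is known, even the normalization can be dropped. Assume (T1) and $(s,\mu)$-stability, and let $\x$ minimize $f$ over $s$-sparse vectors. Then $m(\x)\le2s\ell$, so $H(\x)\le C\alpha^2(s\ell+t)/n$ on $E_t$. For $n\ge C(s\ell+t)$, Jensen's inequality and \eqref{stable} give
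\[
d(\x)\le C\min\{\epsilon/\|\xd\|,\sqrt\epsilon\},\qquad\epsilon=(\alpha/\mu)\sqrt{(s\ell+t)/n}.
\]
Here stability is the only assumption on the design.
\end{remark}

\section{Optimality Theory}\label{s4}

An algorithm returns a fixed point, which need not be a global minimizer. In this section we show that fixed points are accurate even when their objective value is only known to lie below a much higher level. Statements of this type for stationary points appear in \cite{LW,LRZ}.

\begin{theorem}\label{fixed}(Accuracy of fixed points)
Let $0\le t\le t'$, and let the hypotheses of Theorem \ref{main}, including \eqref{order} and \eqref{lam}, hold with $t'$ in place of $t$. Suppose also that, for some $\bar\Lambda$,
\begin{equation}\label{upper}
\|\A\bv\|_n^2\le\bar\Lambda\|\bv\|^2\ \text{ whenever }\|\bv\|_0\le k,\qquad\nu^2\ge1024\,\alpha\bar\Lambda/\beta .
\end{equation}
On $E_t$, every $L$-fixed point $\x$ with $F(\x)\le F(\xd)+\alpha^2(t'-t)/n$ satisfies
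\begin{equation}\label{fpb}
d(\x)\le C\Big(\frac\alpha\nu\sqrt{\frac{s+t}n}+\sqrt\kappa\,r_n\Big).
\end{equation}
\end{theorem}

\begin{proof}
Align $\x$ and define $\z$, $d$ and $P$ as before, now with $\bar s=s+t'/\ell$. Inequalities \eqref{pay} and \eqref{lower} hold for every $L$-fixed point. The bound on $F(\x)$ then gives \eqref{basic} with $t'$ in place of $t$. Thus \eqref{dich}, \eqref{jensen} and \eqref{concl} hold with $t'$, and in particular $H(\x)\ge\nu^2d^2/32$.

H\"older's inequality gives $\|\x_{S^c}\|_1\le P^{2/3}d^{2/3}$. So both cases of \eqref{dich} imply $\|\z\|_1\le4\sqrt{\bar s}\,d$. Sort the entries of $\z$ by decreasing modulus and cut them into blocks of size $\lceil16\bar s\rceil\le k$. Applying \eqref{upper} to each block yields
\[
\|\A\z\|_n\le\sqrt{\bar\Lambda}\,\big(d+\|\z\|_1/(4\sqrt{\bar s})\big)\le2\sqrt{\bar\Lambda}\,d .
\]

We have $2\re(\overline{\langle\ba_i,\x\rangle}\langle\ba_i,\z\rangle)=\Delta_i(\x)+|\langle\ba_i,\z\rangle|^2$. Since $h_\alpha$ is convex and $|h_\alpha'|\le\alpha$, this gives
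\[
\re\langle\nabla f(\x),\z\rangle\ge f(\x)-f(\xd)-\alpha\|\A\z\|_n^2 .
\]
By \eqref{fpc}, the left side is at most $-\frac\lambda2P+\sum_{j\in S}g_j|z_j|$, where $g_j=|\nabla_jf(\x)|$. When we insert \eqref{lower}, the terms in $P$ cancel. Using \eqref{upper}, we are left with
\begin{equation}\label{stat}
\frac\beta{256}\nu^2d^2\le\frac{C_0\alpha^2(s+t)}n+\sum_{j\in S}g_j|z_j| .
\end{equation}

Put $\epsilon=\beta/512$ and $\vartheta'=\kappa^{1/3}\vartheta$. By \eqref{fpc}, $g_j\le\frac32\lambda^{2/3}L^{1/3}\le\frac32\nu^2\vartheta'$. With $w_j$ as in \eqref{wj}, there are three cases.
\begin{itemize}
\item If $|x_j^\diamond|\le3\vartheta'/\epsilon$, then $w_j\ge\sqrt{\epsilon/(3\kappa)}\,\vartheta'$, so $g_j\le C\nu^2\sqrt\kappa\,w_j$.
\item If $|x_j^\diamond|>3\vartheta'/\epsilon$ and $|z_j|\ge|x_j^\diamond|/2$, then $g_j\le\epsilon\nu^2|z_j|$.
\item In the remaining case $|x_j|>|x_j^\diamond|/2$, so $g_j=\frac\lambda2|x_j|^{-1/2}\le\nu^2w_j$.
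\end{itemize}
The sum in \eqref{stat} is therefore at most $\nu^2(\epsilon d^2+C\sqrt\kappa\,r_nd)$. Solving for $d$ gives \eqref{fpb}.
\end{proof}

\begin{remark}
The level $t'$ does not appear in \eqref{fpb}. Consider the Gaussian designs of Appendix \ref{appB}, with $\|\xd\|^2\ge C\alpha$ and with $\lambda$ and $n$ as in Corollary \ref{rates}. One may then take $t'=cn$, so the admissible excess of $F$ is of order $\alpha^2$ and does not shrink with $n$. For an $s$-sparse $\x^0$ with $d(\x^0)=d_0$,
\[
F(\x^0)-F(\xd)\le\alpha\bar\Lambda d_0(2\|\xd\|+d_0)+\lambda(2s)^{3/4}\sqrt{d_0}.
\]
Hence the sublevel set contains every such $\x^0$ with $d_0\le c\alpha/\|\xd\|$.
\end{remark}

\section{Convergent Algorithm}\label{s5}

\subsection{Majorization-Minimization}

Theorem \ref{fixed} is strongest when $L$ is of the order of $L_0$. Such a long step is safe if the coordinates are updated one at a time, as is done for least squares in \cite{MS}.

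\medskip
\noindent\textbf{Algorithm 1} (Cyclic MM). Set $L=2L_0$ and choose $\x^0$. Given $\x^q$, start from $\x=\x^q$. For $j=1,\dots,p$ in turn, replace $x_j$ by an element of $\mathcal H_L(x_j-\nabla_jf(\x)/L)$. Call the result $\x^{q+1}$.

\subsection{Convergence Analysis}

\begin{theorem}\label{sub}(Accuracy of the iterates)
The sequence of Algorithm 1 is bounded, and each accumulation point $\x^*$ is an $L$-fixed point with $F(\x^*)\le F(\x^0)$. Suppose that the hypotheses of Theorem \ref{fixed} hold with $L=2L_0$, and that $F(\x^0)\le F(\xd)+\alpha^2(t'-t)/n$. Then $\x^*$ satisfies \eqref{fpb} on $E_t$.
\end{theorem}

\begin{proof}
By Lemma \ref{smooth}, an update that moves one coordinate by $\zeta$ lowers $F$ by at least $L_0|\zeta|^2/2$. Since $F$ is nonnegative and coercive, the iterates are bounded and $\|\x^{q+1}-\x^q\|\to0$. Along a subsequence converging to $\x^*$, all intermediate points of the sweeps also converge to $\x^*$. The graph of $\mathcal H_L$ is closed, so $\x^*$ satisfies \eqref{fp}. Theorem \ref{fixed} gives the last claim.
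\end{proof}

\subsection{Convergence Rate}

The MM method of \cite{FYXL} updates all coordinates at once by $x_j^{q+1}\in\mathcal H_{1/\tau_q}(x_j^q-\tau_q\nabla_jf(\x^q))$. The step $\tau_q$ is found by backtracking from a fixed value until $F$ drops by a fixed multiple of $\|\x^{q+1}-\x^q\|^2$. Since $\nabla f$ is Lipschitz, these steps stay in a compact subinterval of $(0,\infty)$.

For both methods, Lemmas \ref{smooth} and \ref{half} provide constants $\delta,\theta_0,M>0$, depending on the data, such that
\begin{equation}\label{desc}
\begin{gathered}
F(\x^q)-F(\x^{q+1})\ge\delta\|\x^{q+1}-\x^q\|^2,\qquad\min_{j\in J_q}|x_j^{q+1}|\ge\theta_0,\\
\|\nabla_{J_q}F(\x^{q+1})\|\le M\|\x^{q+1}-\x^q\|.
\end{gathered}
\end{equation}
Here $J_q=\supp(\x^{q+1})$, and $\nabla_J$ is the gradient in the coordinates $J$. Generic nondegeneracy through Sard's theorem is a familiar idea, see \cite{DIL}. In our case the perturbed parameter is the design, and the global phase has to be factored out.

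\begin{theorem}\label{linear}(Convergence rate)
Fix $b_1,\dots,b_n$, $\alpha$ and $\lambda$. For Lebesgue almost every $\A\in\HH^{n\times p}$, every sequence satisfying \eqref{desc} converges R-linearly. In particular, both methods do so from every initial point.
\end{theorem}

\begin{proof}
\textit{Step 1).} Let $\sigma$ assign to each $i$ one of the three polynomial pieces of $h_\alpha$, denoted $h^{\sigma_i}$. Put $\varphi(\mathbf y)=\frac1n\sum_ih^{\sigma_i}(|y_i|^2-b_i)$. Fix a nonempty $J\subseteq\{1,\dots,p\}$ and $j_0\in J$. Let $W=\{\bv\in\HH^J:v_{j_0}\in\R\}$, and let $U\subset W$ be the open set of vectors with no zero entry and with $x_{j_0}>0$. For $\x\in U$ and $\B\in\HH^{n\times J}$ define
\[
F_\sigma(\x,\B)=\varphi(\B\x)+\lambda\Pi(\x),\qquad\Pi(\x)=\sum_{j\in J}|x_j|^{1/2}.
\]
We claim that $\mathbf0$ is a regular value of the map $(\x,\B)\mapsto\nabla_\x F_\sigma\in W$.

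At a zero of this map, the radial derivative gives $D\varphi[\B\x]=-\lambda\Pi/2$, where derivatives of $\varphi$ are taken at $\B\x$. In particular $D\varphi\ne0$. Suppose that a nonzero $\bv\in W$ is orthogonal to the range of the differential. Differentiating with respect to $\B$, we get
\[
D^2\varphi[\bE\x,\B\bv]+D\varphi[\bE\bv]=0\qquad\text{for all }\bE\in\HH^{n\times J}.
\]
If $\bv\notin\HH\x$, we can take $\bE\x=\mathbf0$ with $\bE\bv$ arbitrary, which contradicts $D\varphi\ne0$. So $\bv$ is a multiple of $\x$. The multiple is real because $v_{j_0}$ is real, and we may take $\bv=\x$. The choice $\bE=\B$ gives $D^2\varphi[\B\x,\B\x]=\lambda\Pi/2$. Differentiating with respect to $\x$ in the direction $\x$ gives instead $D^2\varphi[\B\x,\B\x]=\lambda\Pi/4$. Since $\Pi>0$, this is a contradiction, and the claim follows.

By the transversality theorem \cite[Chapter 2]{GP}, for almost every $\B$ all critical points of $F_\sigma(\cdot,\B)$ in $U$ have an invertible Hessian. There are finitely many pairs $(J,\sigma)$. So for almost every $\A$ this holds for all of them, with $\B$ formed by the columns of $\A$ in $J$. Fix such an $\A$.

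\textit{Step 2).} By \eqref{desc}, the sequence is bounded, its steps tend to zero, and its support eventually equals a fixed set $J$. If $J$ is empty, there is nothing to prove. Otherwise each accumulation point $\x^*$ has support $J$, and satisfies $\nabla_JF(\x^*)=\mathbf0$ and $F(\x^*)=F^*:=\lim F(\x^q)$. We claim that
\begin{equation}\label{kl}
|F(\x)-F^*|\le M_1\|\nabla_JF(\x)\|^2
\end{equation}
for some $M_1$ and all $\x$ supported on $J$ and close to $\x^*$.

Both sides are invariant under a global phase, so we may assume $\x,\x^*\in U$. Call $\sigma$ active at a point if each residual lies in the closed interval on which its piece equals $h_\alpha$. At such a point, $F$ and $F_\sigma$ have the same value and the same gradient along $W$. For $\x$ close to $\x^*$, every $\sigma$ active at $\x$ is active at $\x^*$, so $\x^*$ is a nondegenerate critical point of $F_\sigma$. Hence $|F(\x)-F^*|=O(\|\x-\x^*\|^2)$ and $\|\x-\x^*\|=O(\|\nabla_JF(\x)\|)$. This proves \eqref{kl}.

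\textit{Step 3).} We finish as in \cite{AB}. The set of accumulation points is compact, so \eqref{kl} holds with a single constant at all late iterates. With $\phi_q=F(\x^q)-F^*$, \eqref{desc} gives
\[
\phi_{q+1}\le M_1M^2\delta^{-1}(\phi_q-\phi_{q+1}).
\]
Thus $\phi_q$ decays geometrically. So does $\|\x^{q+1}-\x^q\|\le\sqrt{\phi_q/\delta}$, and the sequence converges R-linearly.
\end{proof}

\section{Conclusions}\label{s6}

We have shown that the regularized Huber estimator of \cite{FYXL} attains the minimax rate on normalized deterministic designs that are stable on sparse vectors, for real and complex signals. It attains the oracle rate $\sqrt{s/n}$ when the nonzero entries are not too small. Under two further conditions, the bounds extend to fixed points in a sublevel set. Linear convergence holds for almost every design.

Several questions remain. We do not compute a global minimizer in polynomial time, and the statistical part of Theorem \ref{sub} needs a suitable initial point. We do not know whether the powers of $\kappa$, which grows for weak signals, are necessary. Our noise is centered in the sense of \eqref{noise}, so general asymmetric mean-zero noise, which \cite{HLN} treats for random designs, is not covered. Finally, the contraction factor in Theorem \ref{linear} is not quantified.

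\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{growth}}\label{appA}

Dividing $\Delta$ and the errors by $\alpha$, we may take $\alpha=1$. Write $h=h_1$, and put $N(\bv)=(\sum_ih(v_i))^{1/2}$ for $\bv\in\R^n$. The even function $\sqrt h$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Therefore $N(\bv-\bw)$ is a metric, and it induces the usual topology. For $T\ge1$,
\begin{equation}\label{split}
\sum_{|v_i|>1}|v_i|\le2N(\bv)^2,\qquad\sum_{|v_i|\le T}v_i^2\le2TN(\bv)^2 .
\end{equation}

We first bound packing numbers in this metric. The scheme of separating points by random tests and counting the outcomes is Dudley's \cite{D}. Random projections with a law adapted to the metric come from the sketching literature \cite{I,PW}.

\begin{lemma}\label{entropy}
Let $V$ be the image of a polynomial map $\R^D\to\R^n$ of degree at most two, and let $V_R=\{\bv\in V:N(\bv)\le R\}$. Let $R>0$ and $0<\eta\le1$. If $Q$ points of $V_R$ have mutual distances larger than $\eta R$, then $\log Q\le CD\log(2/\eta)$, where $C$ is absolute.
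\end{lemma}

\begin{proof}
The convex function $\psi(u)=\sqrt{1+u^2}-1$ satisfies $h/2\le\psi\le h$, as one sees by comparing derivatives. Let $\tau$ be the time at which Brownian motion with unit drift first reaches $R^{-2}$, so that $\E e^{-y\tau}=\exp(-R^{-2}(\sqrt{1+2y}-1))$ for $y\ge0$. Let $Z_1,\dots,Z_n$ be independent copies of the product of $\sqrt\tau$ and an independent standard normal variable. Then $Y_\bv=\sum_iZ_iv_i$ satisfies
\[
\E e^{\mathrm iuY_\bv}=\exp\Big(-R^{-2}\sum_i\psi(uv_i)\Big).
\]
For $\bv\in V_R$ and $|u|\le1$, convexity gives $1-\E\cos(uY_\bv)\le|u|$. The truncation inequality for characteristic functions yields, for $T\ge2$,
\begin{equation}\label{tail}
\PP(|Y_\bv|>T)\le\frac T2\int_{-2/T}^{2/T}|u|\,\mathrm du=\frac2T .
\end{equation}

Put $\epsilon=\eta^2$, and let $\bv,\bw$ be two of the given points. Then $\E(1-\cos Y_{\bv-\bw})\ge1-e^{-\epsilon/2}\ge\epsilon/3$. Since $1-\cos y\le\epsilon/8+2\cdot\mathbf1\{|y|>\epsilon/2\}$, we get
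\[
\PP(|Y_\bv-Y_\bw|>\epsilon/2)\ge\epsilon/10 .
\]
Take $T=80/\epsilon$. By \eqref{tail}, with probability at least $\epsilon/20$ the two values lie in $[-T,T]$ and differ by more than $\epsilon/2$. An independent threshold $U$, uniform on $[-T,T]$, therefore falls strictly between them with probability at least $\pi_0=\epsilon^3/6400$.

We may assume $y:=(\log Q)/D\ge1$. Draw $M=\lceil2\pi_0^{-1}\log Q\rceil$ independent copies of $(Z_1,\dots,Z_n,U)$, so that $D\le M\le3Dy/\pi_0$. The probability that some pair is never separated is at most $\binom Q2e^{-\pi_0M}\le1/2$, and ties have probability zero. For some outcome, then, the $Q$ points give distinct sign vectors to the $M$ functions $Y_\bv-U$.

These functions are polynomials of degree at most two in the $D$ parameters. Lemma \ref{warren} gives $e^y\le24ey/\pi_0$. Since $y\le e^{y/2}$, we conclude that $y\le2\log(24e/\pi_0)\le C\log(2/\eta)$.
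\end{proof}

We now prove Lemma \ref{growth} in four steps.

\textit{Step 1).} We bound the mean. Let $\Phi_i(u)=\E[h(u-\varepsilon_i)-h(\varepsilon_i)]$. For $u\ge0$, condition \eqref{noise} and the monotonicity of $h'$ give
\[
\Phi_i'(u)=\E[h'(u-\varepsilon_i)-h'(-\varepsilon_i)]\ge\beta\min\{u,1/2\}\ge\beta h'(u)/2 .
\]
The case $u\le0$ is similar, so $\Phi_i\ge\beta h/2$. Define the continuous centered process
\[
X(\bv)=\sum_{i=1}^n\big[h(v_i-\varepsilon_i)-h(\varepsilon_i)-\Phi_i(v_i)\big].
\]
Then
\begin{equation}\label{mean}
n\big(f(\x)-f(\xd)\big)\ge\tfrac\beta2N(\Delta(\x))^2+X(\Delta(\x)).
\end{equation}

Fix $J\subseteq S^c$. Put $m=s+\ell|J|$ and $V=\{\Delta(\x):\supp(\x)\subseteq S\cup J\}$. Lemma \ref{entropy} applies to $V$ with $D\le2m$. Let $\gamma=\beta/32$. Let $\mathcal E$ be the whole probability space under (T1), and the event $\sum_i|\varepsilon_i|\le2Kn$ under (T2).

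\textit{Step 2).} We show that, for $R^2\ge Cm$ and each fixed $\bv\in V_R$,
\begin{equation}\label{point}
\PP\big(\{|X(\bv)|>\gamma R^2\}\cap\mathcal E\big)\le2e^{-cR^2}.
\end{equation}
Write $X(\bv)=\sum_i(W_i-\E W_i)$, where $W_i=h(v_i-\varepsilon_i)-h(\varepsilon_i)-h(v_i)$. As $h$ is even and 1-Lipschitz with $h(0)=0$,
\[
|W_i|\le2\min\{|v_i|,|\varepsilon_i|\}\le2\min\{|v_i|,1\}(1+|\varepsilon_i|).
\]

Under (T1), the sub-exponential norm of $W_i-\E W_i$ is thus at most $C\min\{|v_i|,1\}$. Since $\sum_i\min\{v_i^2,1\}\le2R^2$, Bernstein's inequality \cite[Theorem 2.8.1]{V} gives \eqref{point}.

Under (T2), we have $|X(\bv)|\le6Kn$ on $\mathcal E$. So we may assume $R^2\le K'n$, where $K'=6K/\gamma$. Then \eqref{split} gives $\|\bv\|_1\le\sqrt{2n}R+2R^2\le4R\sqrt{K'n}$. For $T\ge1$, the set $I=\{i:|v_i|>T\}$ has at most $2R^2/T$ elements. If $R^2\ge Tm$, then \eqref{spread} yields
\[
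\sum_{i\in I}|v_i|\le4K\sqrt{3K'/T}\,R^2\le\gamma R^2/4,
\]
where the last inequality holds for a large constant $T$. The indices in $I$ therefore contribute at most $\gamma R^2/2$ to $|X(\bv)|$. The other summands range over intervals of length $2|v_i|$, and $\sum_{i\notin I}v_i^2\le2TR^2$. Hoeffding's inequality gives \eqref{point}.

\textit{Step 3).} We make the bound uniform over $V_R$. Let $N(\bv-\bw)\le\varrho$. The $i$th summand of $X(\bv)-X(\bw)$ is centered and ranges over an interval of length $2|v_i-w_i|$. By \eqref{split}, the indices with $|v_i-w_i|>1$ contribute at most $4\varrho^2$. Hoeffding's inequality for the remaining indices gives
\begin{equation}\label{incr}
\PP\big(|X(\bv)-X(\bw)|>4\varrho^2+2\varrho\sqrt y\big)\le2e^{-y},\qquad y>0 .
\end{equation}

Put $\eta=\gamma/16$. For each $j\ge0$, Lemma \ref{entropy} provides a net $\mathcal N_j\subseteq V_R$ of radius $\varrho_j=2^{-j}\eta R$ with $\log|\mathcal N_j|\le Cm(j+1)$. Link each point of $\mathcal N_{j+1}$ to a point of $\mathcal N_j$ within distance $\varrho_j$. Apply \eqref{point} on $\mathcal N_0$, and apply \eqref{incr} with $y=(j+1)R^2$ to these links. For $R^2\ge C'm$, the total probability of a failure within $\mathcal E$ is at most
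\[
2|\mathcal N_0|e^{-cR^2}+\sum_{j\ge0}2|\mathcal N_{j+1}|e^{-(j+1)R^2}\le e^{-c'R^2}.
\]
If nothing fails, the increments along any chain of links add up to at most
\[
\eta R^2\sum_{j\ge0}2^{-j}\big(4+2\sqrt{j+1}\big)\le16\eta R^2=\gamma R^2 .
\]
The union of the nets is dense in $V_R$, so in that case
\begin{equation}\label{sup}
\sup_{\bv\in V_R}|X(\bv)|\le2\gamma R^2=\beta R^2/16 .
\end{equation}

\textit{Step 4).} Apply \eqref{sup} at the radii $R_0,2R_0,4R_0,\dots$, where $R_0^2=C_0(m+t)$. For large $C_0$, the failure probabilities sum to at most $e^{-m-t}$. For each $\bv\in V$, use the smallest of these radii that is at least $N(\bv)$. This gives
\[
|X(\bv)|\le\tfrac\beta4N(\bv)^2+C_0(m+t)\qquad\text{for all }\bv\in V .
\]
A union bound over $J\subseteq S^c$ costs
\[
\sum_Je^{-s-\ell|J|-t}\le e^{-s-t}\big(1+s/(ep)\big)^p\le e^{-t},
\]
and $\PP(\mathcal E^c)=\delta_n$. Given $\x$, take $J=\supp(\x)\setminus S$ and use \eqref{mean}. \qed

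\section{Gaussian Designs}\label{appB}

Let the $\ba_i$ be independent standard real or complex Gaussian vectors, independent of the errors. Let $n\ge Cs\ell$ and $k=cn/\ell\ge2s$, where $c$ is small and the constants are absolute. We check that the conditions on the design hold with high probability. The theorems then apply conditionally on the design.

\textit{Stability.} For aligned $k$-sparse $\x$, the bound $\frac1n\|\Delta(\x)\|_1\ge c\|\x-\xd\|\|\x+\xd\|$ holds uniformly with high probability. In the real case this is proved in \cite{EM}. In the complex case, \cite{XX} proves $\frac1n\sum_i|\ba_i^{\mathrm H}\mathbf X\ba_i|\ge c\|\mathbf X\|_F$ for all Hermitian $\mathbf X$ of rank at most two with at most $k'$ nonzero rows, when $n\ge Ck'\log(ep/k')$. We apply this with $k'=\min\{\lfloor2k\rfloor,p\}$ and $\mathbf X=\x\x^{\mathrm H}-\xd(\xd)^{\mathrm H}$, for which alignment gives $\|\mathbf X\|_F\ge\|\x-\xd\|\|\x+\xd\|/\sqrt2$. So \eqref{stable} holds with an absolute $\mu$.

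\textit{Upper bounds.} The norm of a standard Gaussian matrix of size $n_1\times n_2$ exceeds $C(\sqrt{n_1}+\sqrt{n_2}+\sqrt y)$ with probability at most $2e^{-y}$ \cite[Theorem 4.4.5]{V}. Apply this to the rows $I\ne\emptyset$ and the columns $S\cup J$ of $\A$, with $y=2|I|\log(en/|I|)+s+\ell|J|+\sqrt n$. Since $|I|\log(en/|I|)\le2\sqrt{n|I|}$, a union bound gives
\[
\|\A_{I,S\cup J}\|_2^2\le C\big(\sqrt{n|I|}+s+\ell|J|\big)\qquad\text{for all }I,J,
\]
with probability at least $1-2e^{-\sqrt n}$. Taking all rows shows that $\Lambda\le C$, and that one may take $\bar\Lambda=C$.

\textit{Spreadness.} If $m(\x)\le k\ell/2$, then $\x$ is $k$-sparse. For aligned $\x$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\in I}|\Delta_i(\x)|\le C\sqrt{n(|I|+m(\x))}\,\|\x-\xd\|\|\x+\xd\| .
\]
Together with the lower bound above, this is \eqref{spread}. If $m(\x)>k\ell/2=cn/2$, then \eqref{spread} is trivial for $K\ge\sqrt{2/c}$.

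\textit{The number $L_0$.} Put $y_i=\langle\ba_i,\xd\rangle/\|\xd\|$ and $\omega_i=4b_i^++6\alpha$. Given the $y_i$ and the errors, $a_{ij}$ is Gaussian with variance at most one and mean of modulus at most $|y_i|$, independently over $i$. Bernstein's inequality and a union bound over $j$ give, with probability at least $1-2/n$,
\[
L_0\le\frac Cn\Big(\sum_i\omega_i(1+|y_i|^2)+\log(np)\max_i\omega_i\Big).
\]
Suppose that $\E|\varepsilon_i/\alpha|^\gamma$ is bounded for some $\gamma>1$, and that $\log(np)\le n^{1-1/\gamma}$. Then $\max_i\omega_i=O_{\PP}(n^{1/\gamma})(\|\xd\|^2+\alpha)$, and hence $L_0=O_{\PP}(\|\xd\|^2+\alpha)$.

\end{document}
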